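# The Exact Approximation Threshold for Least-Squares Inverse Quadratic Programs, Attained by the Bilinear Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well a weighted squared distance can be minimized, in polynomial time, over the pairs (optimal solution, cost vector) of a convex quadratic program. The weight matrix has condition number at most $\kappa$, and there are no further constraints. We solve the bilinear penalty formulation with a parameter for which it is still convex, and round the solution by proximal steps. This gives a feasible point and a lower bound within the factor $(1+\varepsilon)\alpha(\kappa)$ of each other, where $\alpha(\kappa)=\kappa/(2\arctan\frac{\kappa}{\kappa+2})$. Every factor below $\alpha(\kappa)$ is NP-hard to achieve. For the least-squares inverse quadratic program, the threshold is $\alpha(1)=1/\arcsin(3/5)\approx1.554$. For monotone affine variational inequalities it is $1+\kappa$. In contrast, the $\ell_1$ formulation that also adjusts the right-hand side, with no target for the multipliers, is NP-hard to approximate even within factors exponential in the dimension.

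## 1 Introduction

This paper studies the quality of efficiently computable solutions to programs with complementarity constraints of the form

$$\begin{array}{ll}\underset{x,c,\lambda}{\text{minimize}} & \theta(x,c)\triangleq\begin{pmatrix}x-\bar x\\ c-\bar c\end{pmatrix}^TH\begin{pmatrix}x-\bar x\\ c-\bar c\end{pmatrix}\\ \text{subject to} & Qx+c-A^T\lambda=0\\ \text{and} & 0\le\lambda\perp Ax-b\ge0,\end{array}\tag{1}$$

where $A\in\mathbb R^{m\times n}$, the polyhedron $X\triangleq\{x\mid Ax\ge b\}$ is nonempty, and $H$ is symmetric with $I\preceq H\preceq\kappa I$. Except in Section 5.1, $Q$ is symmetric positive semidefinite. The constraints then say that $x$ solves the *forward* quadratic program (QP) of minimizing $\frac12x^TQx+c^Tx$ over $X$.

With $H=I$, problem (1) is the least-squares inverse QP: it reconciles an observed decision $\bar x$ with an estimated cost $\bar c$. The version that also fits the right-hand side and the multipliers is a special case (Section 5.2). So is a finite-difference discretization of the tracking problem for the obstacle problem with unconstrained distributed control [19]. There a rescaling of the control gives $H=I$ for every positive control cost.

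Inverse problems of this kind are convex when $x$ and $b$ are held fixed [2, 14]. Related models with noisy decisions are NP-hard [4, 21]. An $\ell_1$ inverse QP was formulated in [12] as a linear program with complementarity constraints (LPCC). Jara-Moroni, Pang and Wächter [15] applied the difference-of-convex algorithm (DCA) to penalty formulations of this LPCC. Their objective values were usually within a few percent of the best known, and on the largest instances the bilinear penalty with a polarization decomposition did best.

The theory in [15] concerns stationarity, as does that of the recent randomized methods [13], and does not bound the objective value. For general bilevel linear programs, even a local solution is NP-hard to find [22]. Worst-case ratios are known for particular network design models [18]. For (1) with $H=I$, the ratio 2 follows readily from Minty's parametrization [20]. We know of no better ratio for this problem, and of no previous matching bounds.

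We show that the best ratio achievable in polynomial time is, unless P = NP and up to an arbitrarily small loss,

$$\alpha(\kappa)\triangleq\frac{\kappa}{2\arctan\dfrac{\kappa}{\kappa+2}}.\tag{2}$$

The ratio does not depend on the dimensions or on $Q$, $A$ and $b$. For $H=I$ it corresponds to the factor $\sqrt{\alpha(1)}\approx1.247$ in distance. The method that attains it consists of the bilinear penalty and a scaled form of the decomposition in [15], and it certifies its own accuracy.

Several ingredients have precedents. Adding complementarity products to the objective while preserving convexity is the relaxation technique of Bai, Mitchell and Pang [5]; see [1] for a related global optimality condition. Bounding one proximal step by a duality gap is in the spirit of the Brøndsted–Rockafellar theorem [7] and of Carlier's inequality [8]. We use all step sizes together, through a discrete form of a known identity for the Moreau envelope [3, Section 3.1]. The lower bound rests on the hardness of norm maximization over polytopes, which goes back to Brieden [6] and which we derive in the form needed. As in Raghavendra's work on constraint satisfaction [23], a worst case for the relaxation is turned into a hard instance, although the construction here is different and needs no assumption beyond P ≠ NP.

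Section 2 introduces the penalty formulation. Section 3 presents the rounding method and relates it to the DCA, and Section 4 proves that its ratio is optimal. Section 5 treats nonsymmetric $Q$, adjustable right-hand sides, and the $\ell_1$ objective of [12, 15], for which no constant ratio is possible.

## 2 The Bilinear Penalty Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and all data are rational. We use the facts that a feasible convex QP that is bounded below has a solution [9], and that a solution and its multipliers can be computed exactly in polynomial time [16].

Problem (1) is feasible: take $x\in X$, $c=-Qx$ and $\lambda=0$. Let $v^*$ be its optimal value. To *approximate within the factor* $\beta$ means to find a feasible point of value at most $\beta v^*$. Our hardness results apply even to finding a number in $[v^*,\beta v^*]$.

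Define
$$\Omega\triangleq\{(x,c,\lambda)\mid Qx+c=A^T\lambda,\ \lambda\ge0,\ Ax\ge b\}.$$
On $\Omega$, the bilinear penalty is nonnegative and can be written as
$$\phi(x,c,\lambda)\triangleq\lambda^T(Ax-b)=x^TQx+c^Tx-b^T\lambda.\tag{3}$$
For $\rho\ge0$, let $v_\rho$ be the optimal value of
$$\underset{(x,c,\lambda)\in\Omega}{\text{minimize}}\ \ \theta_\rho(x,c,\lambda)\triangleq\theta(x,c)+\rho\,\phi(x,c,\lambda).\tag{4}$$
Clearly $v_\rho\le v^*$. Neither local optimality nor the relaxation $\rho=0$ gives a bounded ratio.

**Example 1.** Consider minimizing $(x-\delta)^2+(c-1)^2$ subject to $0\le c\perp x\ge0$, where $0<\delta<1$. Then $v^*=\delta^2$ and $v_0=0$. The point $(\delta,0)$ is a strict local minimizer of value 1. □

The next result does not use the symmetry of $Q$.

**Proposition 2.** Suppose that $x^TQx\ge\mu\|x\|^2$ for all $x$, where $\mu\ge0$. The following two statements hold.

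(a) If $\rho\le2(\mu+\sqrt{1+\mu^2})$, and in particular if $\rho=2$, then (4) is a convex QP.

(b) If $(\hat x,\hat c,\hat\lambda)\in\Omega$ and $x\in X$, then $(Q\hat x+\hat c)^T(x-\hat x)\ge-\phi(\hat x,\hat c,\hat\lambda)$.

*Proof.* With the last expression in (3), the quadratic part of $\theta_\rho$ is at least $(1+\rho\mu)\|x\|^2+\rho\,c^Tx+\|c\|^2$. This is nonnegative when $\rho^2\le4(1+\rho\mu)$, which proves (a). The left side of (b) equals $\hat\lambda^T(Ax-b)-\hat\lambda^T(A\hat x-b)$, whose first term is nonnegative. □

## 3 Rounding a Solution of the Penalty Formulation

Proximal steps of varying length lead from a point of $\Omega$ to feasible points of (1). Plot the change in $c$ against the change in $x$. We show that the area under the resulting curve is at most the penalty $\phi$. If every step has a large objective value, the curve must avoid a disc, and so the penalty is large.

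### 3.1 An inequality in the plane

Let $D\triangleq\{a\in\mathbb R^2_+\mid\|a\|\le1\}$ and $G(t)\triangleq\int_0^t\sqrt{1-s^2}\,ds$. For $a\in D$, let $S(a)$ be the area of $\{a'\in D\mid a'\ge a\}$. By inclusion and exclusion,
$$S(a)=\frac\pi4-G(a_1)-G(a_2)+a_1a_2.$$
We use definition (2) for every positive argument. Since $\arctan y\le y$, we have $\alpha(\tau)\ge1$.

**Proposition 3.** For every $\tau>0$,
$$\min_{a\in D}\ \Big[\|a\|^2+\frac2\tau S(a)\Big]=\frac1{\alpha(\tau)}.$$
The minimum is attained at $a_1=a_2=a_\tau\triangleq(1+(\tau+1)^2)^{-1/2}$.

*Proof.* Let $F(a)\triangleq\frac\tau2\|a\|^2+S(a)$. Then
$$\nabla F(a)=\Big(\tau a_1+a_2-\sqrt{1-a_1^2},\ \ \tau a_2+a_1-\sqrt{1-a_2^2}\Big).$$
On the arc $\|a\|=1$ the gradient is $\tau a$, so $F$ decreases toward the origin. If $a_1=0$ and $a_2<1$, the first partial derivative is negative, and the case $a_2=0$ is symmetric. Hence a minimizer lies in the interior of $D$, where
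$$(\tau a_1+a_2)^2+a_1^2=1=(\tau a_2+a_1)^2+a_2^2.$$
Subtraction gives $\tau^2(a_1^2-a_2^2)=0$, so both coordinates equal $a_\tau$. Using $2G(t)=t\sqrt{1-t^2}+\arcsin t$ and $\sqrt{1-a_\tau^2}=(\tau+1)a_\tau$, we obtain
$$\min_DF=\frac\pi4-\arcsin a_\tau=\frac\pi4-\arctan\frac1{\tau+1}=\arctan\frac\tau{\tau+2}.$$
Multiplication by $2/\tau$ completes the proof. □

### 3.2 Proximal steps

Fix $\hat z=(\hat x,\hat c,\hat\lambda)\in\Omega$ and let $\hat q(x)\triangleq\frac12x^TQx+\hat c^Tx$. For $\sigma>0$, define
$$x^\sigma\triangleq\underset{x\in X}{\arg\min}\ \Big[\hat q(x)+\frac\sigma2\|x-\hat x\|^2\Big],\qquad c^\sigma\triangleq\hat c+\sigma(x^\sigma-\hat x).\tag{5}$$
If $\lambda^\sigma$ is a multiplier of this QP, its optimality conditions say exactly that $(x^\sigma,c^\sigma,\lambda^\sigma)$ is feasible to (1).

**Proposition 4.** If $0=\sigma_0<\sigma_1<\dots<\sigma_N$, then
$$\frac12\sum_{j=1}^N(\sigma_j-\sigma_{j-1})\,\|x^{\sigma_j}-\hat x\|^2\le\phi(\hat z).$$

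*Proof.* For $\sigma\ge0$, let $e(\sigma)$ be the infimum of the objective in (5). Evaluating the objective for $\sigma_{j-1}$ at $x^{\sigma_j}$ gives
$$e(\sigma_{j-1})\le e(\sigma_j)-\tfrac12(\sigma_j-\sigma_{j-1})\|x^{\sigma_j}-\hat x\|^2.$$
Since $\hat x\in X$, we have $e(\sigma_N)\le\hat q(\hat x)$. Convexity of $\hat q$ and Proposition 2(b) give $e(0)\ge\hat q(\hat x)-\phi(\hat z)$. Summing over $j$ proves the claim. □

The main estimate holds for every point of $\Omega$ and every penalty parameter, whether or not (4) is convex.

**Proposition 5.** Let $\hat z\in\Omega$, $\rho>0$ and $\tau\triangleq2\kappa/\rho$. For an integer $k\ge1$, let $\theta^{\rm best}$ be the least value of $\theta(x^\sigma,c^\sigma)$ over $\sigma\in\{j/k\mid j=1,\dots,k^2\}$. Then
$$\theta_\rho(\hat z)\ \ge\ \Big[\frac1{\alpha(\tau)}-\frac2{\tau k}\Big]\,\theta^{\rm best}.\tag{6}$$

*Proof.* Write $\hat\theta\triangleq\theta(\hat x,\hat c)$. The bracket in (6) is at most 1, so we may assume $\theta^{\rm best}>\hat\theta$. Define
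$$a_1\triangleq\frac{\|\nabla_x\theta(\hat x,\hat c)\|}{2\sqrt\kappa},\qquad a_2\triangleq\frac{\|\nabla_c\theta(\hat x,\hat c)\|}{2\sqrt\kappa},\qquad\gamma\triangleq\hat\theta-\|a\|^2.$$
Since $H^2\preceq\kappa H$, we have $\gamma\ge0$. Put $r_\sigma\triangleq\sqrt\kappa\,\|x^\sigma-\hat x\|$. Expanding $\theta$ at $(\hat x,\hat c)$ and using (5) and $H\preceq\kappa I$, we get
$$\begin{aligned}\theta(x^\sigma,c^\sigma)&\le\hat\theta+2a_1r_\sigma+2a_2\sigma r_\sigma+(1+\sigma^2)r_\sigma^2\\&=\gamma+(a_1+r_\sigma)^2+(a_2+\sigma r_\sigma)^2.\end{aligned}\tag{7}$$

Let $R\triangleq\sqrt{\theta^{\rm best}-\gamma}>\|a\|$, and let $h(\sigma)$ be the positive solution of
$$(a_1+h)^2+(a_2+\sigma h)^2=R^2.$$
The function $h$ is nonincreasing, and $h(\sigma)^2\le R^2/(1+\sigma^2)$. By (7), $r_\sigma\ge h(\sigma)$ at every grid value $\sigma=j/k$.

The map $(t,\sigma)\mapsto(a_1+t,\,a_2+\sigma t)$ has Jacobian $t$. For $\sigma>0$ and $0<t<h(\sigma)$, it parametrizes the interior of $\{a'\ge a\mid\|a'\|\le R\}$. Therefore
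$$\frac12\int_0^\infty h(\sigma)^2\,d\sigma=R^2S(a/R).$$
The integrals of $h^2$ over $[0,1/k]$ and over $[k,\infty)$ are each at most $R^2/k$. Proposition 4 now gives
$$\kappa\,\phi(\hat z)\ \ge\ \frac1{2k}\sum_{j=1}^{k^2}h(j/k)^2\ \ge\ \frac12\int_{1/k}^kh(\sigma)^2\,d\sigma\ \ge\ R^2\Big[S(a/R)-\frac1k\Big].$$
Since $\rho=2\kappa/\tau$, Proposition 3 yields
$$\theta_\rho(\hat z)=\gamma+\|a\|^2+\frac2\tau\,\kappa\,\phi(\hat z)\ \ge\ \gamma+R^2\Big[\frac1{\alpha(\tau)}-\frac2{\tau k}\Big].$$
This implies (6), because $\gamma\ge0$ and $\gamma+R^2=\theta^{\rm best}$. □

Using $\theta^{\rm best}\ge v^*$ and letting $k\to\infty$, we obtain
$$v_\rho\ \le\ v^*\ \le\ \alpha(2\kappa/\rho)\,v_\rho\qquad\text{for all }\rho>0.\tag{8}$$
The bilinear penalty is not exact in general [15, Example 9]. Since $\alpha(\tau)=1+\tau/2+O(\tau^2)$, its relative error on the class (1) is nevertheless $O(\kappa/\rho)$, uniformly in the data.

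### 3.3 The algorithm and its relation to the DCA

**Algorithm 1** Convex penalty with proximal rounding

1. Choose $\varepsilon\in(0,1]$ and set $k\leftarrow\lceil7/\varepsilon\rceil$.
2. Solve (4) with $\rho=2$ to obtain $\hat z$ and $v_2$.
3. Solve (5) for $\sigma=j/k$, $j=1,\dots,k^2$.
4. Return $v_2$ and a triple $(x^\sigma,c^\sigma,\lambda^\sigma)$ with the least value $\theta^{\rm best}$.

**Theorem 6.** Let $Q$ be symmetric positive semidefinite and $I\preceq H\preceq\kappa I$. Algorithm 1 solves $1+k^2$ convex QPs and runs in time polynomial in the input length and $1/\varepsilon$. It returns a feasible point of (1), and
$$v_2\ \le\ v^*\ \le\ \theta^{\rm best}\ \le\ (1+\varepsilon)\,\alpha(\kappa)\,v_2.$$

*Proof.* Step 2 is a convex QP by Proposition 2(a). Its computed solution has polynomial length, and hence so do the QPs in Step 3. Apply Proposition 5 with $\tau=\kappa\ge1$. Since $\arctan\frac\kappa{\kappa+2}\ge\arctan\frac13>0.32$, the bracket in (6) is at least
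$$\frac1{\alpha(\kappa)}\Big(1-\frac1{0.32\,k}\Big)\ \ge\ \frac{1-\varepsilon/2}{\alpha(\kappa)}\ \ge\ \frac1{(1+\varepsilon)\,\alpha(\kappa)}.\qquad\square$$

If $Q\succeq\mu I$ with $\mu>0$, Proposition 2(a) permits a larger $\rho$ and Proposition 5 gives a smaller ratio. For instance, with $H=I$, $\mu=\frac12$ and $k$ large, the computed distance exceeds the optimal one by less than 16%.

To connect the rounding with the DCA, decompose the nonconvex term of (3) as
$$c^Tx=\frac1{4\sigma}\|\sigma x+c\|^2-\frac1{4\sigma}\|\sigma x-c\|^2.\tag{9}$$
This is the decomposition (20) of [15], applied to the pair $(x,c)$ and with a scale $\sigma$. At an iterate $(x',c',\lambda')$, the DCA for (4) linearizes the concave term and solves the convex QP
$$\underset{(x,c,\lambda)\in\Omega}{\text{minimize}}\ \ \theta(x,c)+\rho\Big[\phi(x,c,\lambda)+\frac1{4\sigma}\|\sigma(x-x')-(c-c')\|^2\Big].\tag{10}$$

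**Proposition 7.** Let $\hat z$ and $\sigma$ be those selected by Algorithm 1, and let $\rho>0$ be arbitrary. Started at $\hat z$, every iterate produced by (10) satisfies $\theta_\rho\le(1+\varepsilon)\alpha(\kappa)v^*$.

*Proof.* The objective of (10) majorizes $\theta_\rho$ and agrees with it at the current iterate. In the first subproblem, the bracket vanishes at $(x^\sigma,c^\sigma,\lambda^\sigma)$. Thus the first new iterate has $\theta_\rho\le\theta^{\rm best}$, and later steps do not increase $\theta_\rho$. □

## 4 Optimality of the Ratio

The hard instance has one coordinate whose response to its price traces a quarter circle, the extremal shape in Section 3. In addition, one of the forward problem's options can be subsidized through a block of many further coordinates. The subsidy is affordable if a given formula is satisfiable, and negligible if the formula is far from satisfiable.

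### 4.1 A cone that encodes satisfiability

Call a 3-CNF formula *far from satisfiable* if every assignment violates at least a tenth of its clauses. By Håstad's theorem [10], it is NP-hard to distinguish satisfiable formulas from those that are far from satisfiable.

**Proposition 8.** Fix $\eta>0$. From a 3-CNF formula one can construct in polynomial time a rational cone $K=\{p\ge0\mid Ep=0\}$ and a rational vector $\ell$ such that $\|p\|\le\ell^Tp$ on $K$, and:

(a) if the formula is satisfiable, some $p^\circ\in K$ has $\|p^\circ\|=\ell^Tp^\circ=1$;

(b) if it is far from satisfiable, then $\|p\|\le\eta\,\ell^Tp$ on $K$.

*Proof.* Let the formula have $s$ clauses. Take a block of coordinates for each clause, with one coordinate for each assignment to its variables that satisfies it. There are $d\le7s$ coordinates. Let $K_1$ consist of the vectors $p\ge0$ for which all blocks have the same sum and, for each variable, the weight of the assignments that set it true is the same in all blocks containing it.

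Suppose that the common sum is 1. The squared norm of a block is at most its largest entry, so $\|p\|^2\le s$. Set a variable true if its weight exceeds $\frac12$, and false otherwise. This assignment satisfies each clause whose block has an entry above $\frac12$. In case (b) we therefore have $\|p\|^2\le\frac{19}{20}s$.

Define $m_j(p)\triangleq\mathbf 1^Tp/s^j$ and
$$K_{j+1}\triangleq\big\{(p^1,\dots,p^d)\ \big|\ p^i\in K_j\text{ for all }i,\ \ (m_j(p^1),\dots,m_j(p^d))\in K_1\big\}.$$
We claim that $\|p\|^2\le(\beta s)^jm_j(p)^2$ on $K_j$, with $\beta=1$ in general and $\beta=\frac{19}{20}$ in case (b). For $j=1$ this follows from the preceding paragraph by homogeneity. For $p\in K_{j+1}$, induction gives
$$\|p\|^2\le(\beta s)^j\sum_{i=1}^dm_j(p^i)^2\le(\beta s)^{j+1}m_{j+1}(p)^2.$$
A satisfying assignment gives a 0–1 vector in $K_1$ with $s$ ones. Its $j$th tensor power lies in $K_j$ and attains equality with $\beta=1$.

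Choose a constant $h\ge1$ with $(19/20)^h\le\eta$. Then $K\triangleq K_{2h}$ and $\ell\triangleq s^{-h}\mathbf 1$ have the required properties, and their description has polynomial size. □

### 4.2 The reduction

Fix a rational $\kappa\ge1$ and a number $0<\eta<1/(64\kappa)$ such that $J\triangleq1/\eta$ is an integer. With $a_\kappa$ from Proposition 3, put $S_\kappa\triangleq S(a_\kappa,a_\kappa)$. Let $t_j\triangleq j\eta$ for $j=0,\dots,J$. Choose rational numbers $f_j$, an index $i$, and a rational $r\in(0,1)$ such that
$$|f_j+G(t_j)|\le\eta,\qquad|t_i-a_\kappa|\le\eta,\qquad S_\kappa+3\eta\le r^2\le S_\kappa+4\eta.$$
These constants do not depend on the formula.

Take $K$ and $\ell$ from Proposition 8. The forward variable is $x=(t,u,p)$, where $t\in\mathbb R$ and $u=(u_0,\dots,u_J)$. Abbreviate $\omega_j\triangleq u_j/\eta$ and $\omega\triangleq\ell^Tp/r$. The polytope $X$ is defined by
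$$u\ge0,\qquad p\in K,\qquad\omega+\sum_j\omega_j=1,\qquad t=\omega\,t_i+\sum_j\omega_jt_j.$$
On $X$ we have $0\le t\le1$, $\|u\|\le\eta$ and $\|p\|\le r\omega\le1$, so $\|x\|^2\le3$.

Set $Q\triangleq\eta I$ and $\bar x\triangleq0$. Define $\bar c$ by the identity
$$\bar c^Tx=\omega f_i+\sum_j\omega_jf_j\qquad\text{for all }x.$$
In particular, $\bar c_t=0$. Finally, let $H$ be diagonal, with entries $\kappa$ for $t$ and $c_t$, and 1 elsewhere.

**Proposition 9.** The following two statements hold for this instance.

(a) If the formula is satisfiable, there is a feasible pair $(x,c)$ with $\|Qx+c\|\le\|\bar c\|+2$ and $\theta(x,c)\le\kappa/\alpha(\kappa)+O(\kappa\eta)$, where the implied constant is absolute.

(b) Suppose that the formula is far from satisfiable and $\theta(0,c)\le\kappa$. If $x\in X$ is within $\eta$ of the optimal value of the forward QP with cost $c$, then $\|(t,c_t)\|\ge1-8\sqrt{\kappa\eta}$.

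*Proof.* (a) Set
$$x\triangleq(t_i,0,rp^\circ),\qquad\Delta\triangleq(a_\kappa,0,-rp^\circ),\qquad c\triangleq\bar c+\Delta-\eta x.$$
Then $x\in X$ and $Qx+c=\bar c+\Delta$, with $\|\Delta\|\le2$. For feasibility it suffices to show that $x$ minimizes $(\bar c+\Delta)^Tx'$ over $x'\in X$. Since $\|p'\|\le r\omega'$,
$$(\bar c+\Delta)^Tx'\ \ge\ \omega'\,(f_i+a_\kappa t_i-r^2)+\sum_j\omega'_j\,(f_j+a_\kappa t_j),\tag{11}$$
with equality at $x'=x$, where $\omega'=1$.

The function $\psi(t')\triangleq a_\kappa t'-G(t')$ is convex and 1-Lipschitz on $[0,1]$, and
$$\psi(a_\kappa)-\min\psi=\int_{a_\kappa}^{\sqrt{1-a_\kappa^2}}\big(\sqrt{1-s^2}-a_\kappa\big)\,ds=S_\kappa.$$
Hence, for every $j$,
$$(f_i+a_\kappa t_i)-(f_j+a_\kappa t_j)\le\psi(t_i)-\psi(t_j)+2\eta\le S_\kappa+3\eta\le r^2.$$
The coefficient of $\omega'$ in (11) is thus the smallest, and $x$ is optimal. Moreover,
$$\begin{aligned}\theta(x,c)&=\kappa\big[t_i^2+(a_\kappa-\eta t_i)^2\big]+r^2+(1+\eta)^2r^2\\&=2\kappa a_\kappa^2+2S_\kappa+O(\kappa\eta).\end{aligned}$$
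By Proposition 3, $2\kappa a_\kappa^2+2S_\kappa=\kappa/\alpha(\kappa)$.

(b) The assumption on $c$ gives $|c_t|\le1$ and $\|c-\bar c\|\le\sqrt\kappa$. By Proposition 8(b), $\|p'\|\le\eta$ for all $x'\in X$. The forward objective $q$ therefore satisfies
$$|q(x')-\bar c^Tx'-c_tt'|\le\big(\tfrac32+2\sqrt\kappa\big)\eta\le4\kappa\eta\qquad\text{on }X.$$
Now let $\psi(t')\triangleq c_tt'-G(t')$, which is convex and 2-Lipschitz on $[0,1]$. Jensen's inequality gives $q(x)\ge\psi(t)-5\kappa\eta$. At the point of $X$ with $\omega_j=1$, the value of $q$ is at most $\psi(t_j)+5\kappa\eta$. Near-optimality of $x$ then gives $\psi(t)\le\psi(t_j)+11\kappa\eta$ for all $j$. Every point of $[0,1]$ is within $\eta/2$ of some $t_j$, so
$$\psi(t)\le\min_{[0,1]}\psi+12\kappa\eta.\tag{12}$$

Put $\beta\triangleq4\sqrt{\kappa\eta}$ and suppose that $\|(t,c_t)\|<1-2\beta$. For $s\in[t,t+\beta]$, the point $(s,|c_t|+\beta)$ lies in the unit disc. It follows that
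$$\psi(t)-\psi(t+\beta)=\int_t^{t+\beta}\big(\sqrt{1-s^2}-c_t\big)\,ds\ \ge\ \beta^2=16\kappa\eta,$$
which contradicts (12). □

**Theorem 10.** Fix a rational $\kappa\ge1$ and a factor $1\le\beta<\alpha(\kappa)$. Approximating (1) within $\beta$ is NP-hard. This holds even if $X$ is bounded, $Q$ is a positive multiple of the identity, and $H$ is diagonal.

*Proof.* If the formula is satisfiable, Proposition 9(a) gives $v^*\le\kappa/\alpha(\kappa)+O(\kappa\eta)$. Suppose it is far from satisfiable. A feasible pair with $\theta(x,c)\le\kappa$ also has $\theta(0,c)\le\kappa$, so Proposition 9(b) gives $v^*\ge\kappa(1-8\sqrt{\kappa\eta})^2$. The quotient of the two bounds tends to $\alpha(\kappa)$ as $\eta\downarrow0$. It exceeds $\beta$ for some constant $\eta$, and for that $\eta$ the reduction takes polynomial time. □

## 5 Related Formulations

### 5.1 Nonsymmetric monotone constraints

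Suppose now only that $x^TQx\ge0$ for all $x$. The constraints of (1) then describe a monotone affine variational inequality. There is no forward objective, so the proof of Proposition 4 does not apply, and the threshold is strictly larger.

**Theorem 11.** For positive semidefinite $Q$ that need not be symmetric, problem (1) can be approximated within $1+\kappa$ by solving two convex QPs. For each fixed rational $\kappa\ge1$, approximation within any smaller constant factor is NP-hard.

*Proof.* Let $\hat z$ solve (4) with $\rho=2$. The variational inequality on $X$ with the strongly monotone map $x\mapsto Qx+\hat c+x-\hat x$ has a unique solution $x$. With $c\triangleq\hat c+x-\hat x$, it gives a feasible point of (1). This point is found by minimizing over $\Omega$ the convex bracket in (10), with $\sigma=1$ and current iterate $\hat z$; the minimum is zero.

The variational inequality, monotonicity and Proposition 2(b) give, in turn,
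$$\|x-\hat x\|^2\le(Qx+\hat c)^T(\hat x-x)\le(Q\hat x+\hat c)^T(\hat x-x)\le\phi(\hat z).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\sqrt{\theta(x,c)}\le\sqrt{\theta(\hat x,\hat c)}+\sqrt{2\kappa\,\phi(\hat z)}\le\sqrt{(1+\kappa)\,v_2}.$$

For hardness, take $K$ and $\ell$ from Proposition 8 with $\eta$ small. Let $x=(t,p)$, $X\triangleq\mathbb R\times K$ and $y\triangleq\ell^Tp$. Define $Qx\triangleq(t+2y,\ y\ell)$, so that $x^TQx=(t+y)^2$. Set $\bar x\triangleq0$ and $\bar c\triangleq(-1,0)$, and let
$$\theta=\kappa\big[t^2+(c_t+1)^2\big]+\|p\|^2+\|c_p\|^2.$$
A pair $(x,c)$ is feasible exactly when $t+(c_t+1)=1-2y$, $p\in K$, and $y\ell+c_p$ lies in the dual cone of $K$ and is orthogonal to $p$.

If the formula is satisfiable, take $y=\kappa/(2+2\kappa)$, $p=-c_p=yp^\circ$ and $t=c_t+1=(1-2y)/2$. This is feasible, because $(\ell-p^\circ)^Tp'\ge0$ on $K$ with equality at $p'=p^\circ$. Its value is $\kappa/(2+2\kappa)$.

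If the formula is far from satisfiable, a feasible pair with $\theta\le\kappa$ has $y^2=-c_p^Tp\le\sqrt\kappa\,\eta y$. Hence $0\le y\le\sqrt\kappa\,\eta$ and $\theta\ge\frac\kappa2(1-2\sqrt\kappa\,\eta)^2$. The quotient of the two bounds tends to $1+\kappa$ as $\eta\downarrow0$. □

### 5.2 Adjustable right-hand sides

Let $Q$ be symmetric positive semidefinite again. When estimates of all primal and dual quantities are available, the least-squares inverse QP is

$$\begin{array}{ll}\underset{x,b,c,\lambda}{\text{minimize}} & \|(x,b,c,\lambda)-(\bar x,\bar b,\bar c,\bar\lambda)\|^2\\ \text{subject to} & Qx+c-A^T\lambda=0\\ \text{and} & 0\le\lambda\perp Ax-b\ge0.\end{array}\tag{13}$$

**Theorem 12.** Problem (13) can be approximated within $(1+\varepsilon)\alpha(1)$ in time polynomial in the input length and $1/\varepsilon$. Approximation within any constant factor below $\alpha(1)$ is NP-hard, even for positive definite $Q$.

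*Proof.* Regard $(x,b)$ as the forward variable, with Hessian $\operatorname{diag}(Q,0)$ and constraint $Ax-b\ge0$. The stationarity equation forces the cost of $b$ to equal $-\lambda$. Thus (13) is an instance of (1) with $H=I$, and Theorem 6 applies.

For hardness, take the instance of Section 4.2 with $\kappa=1$ and write $X=\{x\mid Ax\ge\bar b\}$. By Cramer's rule, we can compute a number $\chi$ of polynomial length such that $\|\lambda\|\le\chi\|A^T\lambda\|$ whenever the rows in the support of $\lambda$ are linearly independent. By Hoffman's bound [11], two nonempty sets $\{x\mid Ax\ge b'\}$ and $\{x\mid Ax\ge b''\}$ are within Hausdorff distance $\chi\|b'-b''\|$. Choose an integer $\Lambda\ge2\chi(\|\bar c\|+2)/\eta$ of polynomial length. Replace $(A,\bar b)$ by $(\Lambda A,\Lambda\bar b)$ and set $\bar\lambda\triangleq0$.

If the formula is satisfiable, use the pair from Proposition 9(a) and leave the right-hand side unchanged. By Carathéodory's theorem it has a multiplier supported on independent rows, whose norm after scaling is at most $\eta$. The optimal value is at most $1/\alpha(1)+O(\eta)$.

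If the formula is far from satisfiable, consider a feasible point of value at most 1. Its forward polyhedron is within Hausdorff distance $\chi/\Lambda\le\eta$ of $X$. Both sets lie in the ball of radius 2, where the forward objective is $(\|\bar c\|+2)$-Lipschitz. The projection of $x$ onto $X$ is therefore within $\eta$ of the optimal value over $X$. Proposition 9(b) gives $\|(t,c_t)\|\ge1-8\sqrt\eta-\eta$. The proof concludes as in Theorem 10. □

### 5.3 The $\ell_1$ formulation

The inverse QP of [15, Section 6.3] minimizes $\|(x,b,c)-(\bar x,\bar b,\bar c)\|_1$ over the constraints of (13). We take it without the variable bounds that are added there for comparison with a mixed-integer solver. It differs from (13) in the norm and in having no target for $\lambda$. Each difference rules out a constant ratio.

**Theorem 13.** The following statements hold for problems with the constraints of (13). The hardness assertions hold even for $Q=I$.

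(a) For every fixed $k$, minimizing $\|(x,b,c)-(\bar x,\bar b,\bar c)\|_1$ within the factor $2^{(m+n)^k}$ is NP-hard. The same is true for the Euclidean norm.

(b) The objective $\|(x,b,c,\lambda)-(\bar x,\bar b,\bar c,\bar\lambda)\|_1$ can be minimized within the factor $2\sqrt{m+n}$ in polynomial time. For every fixed $\varepsilon\in(0,\frac12)$, the factor $(m+n)^{1/2-\varepsilon}$ is NP-hard.

*Proof.* Theorem 12 approximates the Euclidean distance within $\sqrt2$. Comparing norms on $\mathbb R^{2(m+n)}$ gives the upper bound in (b).

For hardness we use the following NP-complete problem [24]. Given triples from $\{1,\dots,d\}$, where $d\ge3$, decide whether some $s\in\{\pm1\}^d$ has $s_i+s_j+s_l=-1$ for every triple $\{i,j,l\}$.

Let $h\ge1$ be an integer, $0<\delta\le1/h$ and $0<\delta'\le1$. The forward variable is $x=(t,u,z)\in\mathbb R^{h^2}\times\mathbb R^d\times\mathbb R^d$. Abbreviate $T\triangleq\mathbf 1^Tt/h$, $U\triangleq u/\delta$ and $Z\triangleq z/\delta'$. The system $Ax\ge\bar b$ has two parts. The first consists of
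$$T-\mathbf 1^TU\ge0,\qquad U_i\pm Z_i\ge0,\qquad\pm Z_i\ge-1,\qquad\pm(Z_i+Z_j+Z_l)\ge\mp1\tag{14}$$
for all indices and triples, with each inequality multiplied by $10dh$. The second consists of the unscaled inequalities $\pm z_i\ge0$. Set $Q\triangleq I$, $\bar x\triangleq(\frac dh\mathbf 1,0,0)$, $\bar c\triangleq0$ and $\bar\lambda\triangleq0$.

Suppose that a solution $s$ exists. Take $t=\frac dh\mathbf 1$, $U=\mathbf 1$, $Z=s$ and $c=0$, and change the right-hand sides of the second part so that they fix $z=\delta's$. The constraints of (13) hold with the following nonzero multipliers, stated before the scaling of (14):

- $d$ for the inequality $T-\mathbf 1^TU\ge0$;
- $d+\delta^2$ for each inequality $U_i-s_iZ_i\ge0$;
- $\delta'+(d+\delta^2)/\delta'$ for each inequality $s_iz_i\ge\delta'$.

The $\ell_1$ deviation of $(x,b,c)$ is $d\delta+3d\delta'$. When $\delta'=1$, the deviation including $\lambda$ is at most $4d+2d(d+2)\le5d^2$.

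Conversely, suppose that a feasible point has $\|(x,b,c)-(\bar x,\bar b,\bar c)\|_1\le h/4$. Then $T\ge d-\frac14$, and the right-hand sides in (14) have moved by at most $\xi\triangleq1/(40d)$. Consider the direction that lowers every component of $t$ by $1/h$, and the directions that in addition lower one $u_i$ by $\delta$. Along each, the derivative of the forward objective is at most $-d+\frac14<0$, so none is a feasible direction.

Hence the first inequality of (14) is active, and so is one of the two inequalities on $U_i\pm Z_i$ for each $i$. It follows that $\|Z\|_1\ge d-\frac14-(d+1)\xi$. Let $s\in\{\pm1\}^d$ be a sign vector of $Z$. Since $|Z_i|\le1+\xi$,
$$\|Z-s\|_1\le d-\|Z\|_1+2d\xi\le\tfrac14+(3d+1)\xi.$$
For every triple, the integer $s_i+s_j+s_l+1$ thus has absolute value at most $\frac14+(3d+2)\xi<1$. So $s$ is a solution.

For (a), take $h=1$ and $\delta'=\delta$. The two cases are separated by the factor $1/(16d\delta)$, and $m+n=O(d^3)$ does not depend on $\delta$. A value of $\delta$ of polynomial length makes this factor exceed $2^{(m+n)^k}\sqrt{2(m+n)}$, which covers both norms.

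For (b), take $\delta=1/h$, $\delta'=1$ and $h=d^C$. The factor is at least $h/(20d^2)$, while $m+n=h^2+O(d^3)$. For a sufficiently large constant $C$, it exceeds $(m+n)^{1/2-\varepsilon}$. □

## 6 Conclusions and Further Research

For the class (1), one convex instance of the bilinear penalty, followed by proximal rounding, comes arbitrarily close to the best worst-case ratio of any polynomial-time method, unless P = NP. The threshold is $\alpha(\kappa)$ for convex QPs and $1+\kappa$ for monotone affine variational inequalities. The DCA, started as in Proposition 7, keeps its penalized objective within the same guarantee for every penalty parameter.

These guarantees do not cover the $\ell_1$ LPCC tested in [15]. By Theorem 13, an explanation of the good results reported there must use properties of the test instances. Two further questions remain open. Our hard instances have a small matrix $Q$, and we do not know the exact threshold when $Q\succeq\mu I$ for a fixed $\mu>0$. Nor do we know it when $X$ is an orthant and $Q$ is a discrete Laplacian, as in the obstacle problem.
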